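# An Optimal Global Rate for Hot-Starts on Gaussian-Perturbed Quadratic Programs with Many Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of hot starts needed to solve a strictly convex quadratic program (QP) whose constraints are a Gaussian perturbation of those of an arbitrary reference QP. Let the new QP have $n$ variables, $O(n)$ perturbed constraints, and at least $s$ degrees of freedom at its solution, where $s$ exceeds a constant multiple of $\sqrt{n\log n}$. Suppose that the reference Hessian and the covariance of the perturbation are comparable to multiples of the new Hessian, and that the solution and its multipliers are of polynomial magnitude. Outside an event of small probability, our method then reduces the error at a linear rate from every starting point, down to exponentially small tolerances. Each halving of the error bound costs $O(n/s)$ matrix-vector products and $O(n/s)$ hot starts of an elastic reference QP, in which one auxiliary row is overwritten. This count does not depend on the conditioning of the reference constraints, the size of the perturbation, or the number of active-set changes. For $s\le n/2$, no method that accesses the new constraint matrix through products has a better rate on this class, short of spending order $n$ products. The proof rests on a global growth inequality for the dual function that takes the place of a Hoffman bound.

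**Keywords:** quadratic programming – hot starts – preconditioner – smoothed analysis – error bound – matrix-vector complexity

## 1 Introduction

Consider the QP

$$\min_{x\in X}\ f(x):=\tfrac12x^TWx+g^Tx\qquad\text{s.t.}\quad Ax+c\in K. \tag{1}$$

Here $W$ is positive definite, $A\in\mathbb R^{m\times n}$, and $X\subseteq\mathbb R^n$ is a nonempty polyhedron, such as a box. The cone $K=\{0\}^{m_e}\times(-\infty,0]^{m-m_e}$ allows both equalities and inequalities. If (1) is feasible, let $x_*$ be its solution. The number $s_*$ of *degrees of freedom* is the dimension of the smallest face of the feasible set that contains $x_*$. At a nondegenerate solution, this is $n$ minus the number of active constraints.

Suppose that an active-set solver holds a factorization built from reference matrices $\widetilde W$ and $\widetilde A$. Johnson, Kirches and Wächter [12] proposed to solve (1) by calling this solver repeatedly with new vector data, while using $W$ and $A$ only in products with vectors. We ask how many calls and products are needed. Our reference QP is

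$$\begin{aligned}
\min_{x\in X,\ p\in K,\ e,\ e_0}\quad&\tfrac12x^T\widetilde Wx+\tfrac12\|e\|^2+\tfrac12e_0^2+\widetilde g^T(x,p)&&\text{(2a)}\\
\text{s.t.}\quad&\widetilde Ax-p=\delta e,&&\text{(2b)}\\
&a^T(x,p)=e_0.&&\text{(2c)}
\end{aligned}$$

The fixed number $\delta$ bounds the size of $A-\widetilde A$. The elastic variables $e$ and $e_0$ make (2) always feasible. The row $a$ is the only matrix data that ever changes.

We answer the question for Gaussian perturbations of $A$ and $c$. Assume that $\widetilde W$ and the row covariance are comparable to multiples of $W$. Theorem 3 then shows that

$$O\Big(\sqrt{n(n+m)}\,/\,s\Big)$$

hot starts and products suffice for each halving of an explicit error bound, from any starting point. Here $s$ is a lower bound on $s_*$ supplied to the method. The failure probability is small if $s$ is at least a large multiple of $\sqrt{n\log n}$, the solution and multipliers are of polynomial magnitude, and polynomially many halvings are requested.

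When $m=O(n)$ and $s$ is a fixed fraction of $n$, the cost per halving is a constant. The matrix $\widetilde A$ is arbitrary and may be rank deficient. Theorem 4 shows that the order $n/s$ is optimal for $s\le n/2$.

### 1.1 Motivation

The convergence guarantees in [12] are local. They apply once the iterates are so close to a nondegenerate solution that the active set stops changing. The experiments in that paper suggest that more is true. They add Gaussian noise to the constraint data, a sizable part of the active set changes, and yet the iteration counts hardly grow between $n=50$ and $n=1000$. Such behavior is valuable when each product requires the integration of a differential equation, as in model predictive control [4].

There is a simple heuristic for the ratio $n/s$. On the optimal face, the active constraint matrix has $s_*$ more columns than rows. Noise of size $\sigma$ should make its least singular value at least of order $\sigma s_*/\sqrt n$, while the perturbation has norm of order $\sigma\sqrt n$. This reasoning has two gaps. The optimal face depends on the noise. More seriously, a method must find that face among exponentially many others, which may be singular.

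Classical global linear rates cover all faces through Hoffman-type constants [13], which can be arbitrarily large. Probabilistic analyses, including smoothed analysis [16], have replaced such constants by polynomials. Anagnostides and Sandholm [1] obtain $\mathrm{poly}(n,m,1/\sigma)\log(1/\epsilon)$ iterations for smoothed matrix games. For random linear programs with $m$ not close to $n$, Xiong [19] bounds the identification phase of a first-order method by $\widetilde O(n^{2.5}m^{0.5})$ iterations, and the subsequent cost per halving by $O(\sqrt{nm})$. These results concern vertex solutions, which we do not treat. Dimension-free rates are known for linear inverse problems with centered Gaussian matrices [15]. Our matrix has an arbitrary mean, which may be much larger than the noise.

Some condition on $s_*$ is unavoidable. Dereziński, Mahoney, Meyer and Musco [8] show that smoothed *square* linear systems still require $\Omega(n)$ products.

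**Structure of the Article.** Section 2 describes the model. Section 3 proves the growth inequality for the dual function. Section 4 derives the algorithm and its complexity. Section 5 gives the lower bound, and Section 6 concludes. A determinant estimate is proved in Appendix A.

**Notation.** The Euclidean norm and the spectral norm are written $\|\cdot\|$, and $\|x\|_W^2=x^TWx$. The Euclidean projection onto a set $S$ is $\Pi_S$. The polar cone of $K$ is $K^\circ=\mathbb R^{m_e}\times[0,\infty)^{m-m_e}$. The dual function is

$$q(\lambda)=\min_{x\in X}\ f(x)+\lambda^T(Ax+c),\qquad\lambda\in K^\circ.$$

An optimal multiplier is denoted by $\lambda_*$, so that $q(\lambda_*)=f(x_*)$. The symbols $C_0,C_1,\dots$ denote absolute constants.

## 2 Hot Starts and Random Perturbations

### 2.1 The Model

A *hot start* is an exact solution of (2) with a new vector $\widetilde g$. We count hot starts and products with $W$, $A$ and $A^T$. Replacements of the row (2c) are counted separately. Each is a low-rank change of the KKT matrix and needs no new factorization. We do not count the pivots within a hot start.

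**Assumption 1.** *The data $W$, $g$ and $X$ are fixed. The rows of $A$ and the entries of $c$ are mutually independent and Gaussian, with arbitrary means. For some $\sigma>0$, the rows have a common covariance $\Sigma\succeq\sigma^2W$, and the entries of $c$ have variance at least $\sigma^2$.*

Independent perturbations of $W$ and $g$ are covered by conditioning. Independent entrywise noise of variance $\sigma^2$ satisfies the assumption once the objective is scaled so that $\|W\|=1$. The first SQP subproblem in the experiments of [12, Section 5.2] is of this type, before its $\ell_1$ relaxation.

For $1\le s\le n$ and $R\ge2$, let $\mathcal E(s,R)$ be the event that (1) is feasible and

$$s_*\ge s,\qquad\|x_*\|_W\le R,\qquad R^{-1}\le\sigma\|\lambda_*\|\le R. \tag{3}$$

Lemma 1 shows that $\lambda_*$ is almost surely unique. The number $R$ enters the failure probabilities but not the rate.

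### 2.2 Gaussian Tools

We use two published results.

**Concentration** (see [6]). If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(F\ge\mathbb EF+t)\le\exp(-t^2/(2L^2))$. A standard Gaussian $m\times n$ matrix has norm at most $\sqrt m+\sqrt n+t$, except with probability $\exp(-t^2/2)$.

**Gordon's inequality** ([10]; see also [18]). Let $Y_1$ and $Y_2$ be continuous centered Gaussian processes on a product $U\times V$ of compact sets. Suppose that

$$\mathbb E\,Y_1(u,v)Y_1(u',v')\ \ge\ \mathbb E\,Y_2(u,v)Y_2(u',v')$$

for all arguments, with equality whenever $u=u'$. Then, for every continuous $\psi_0$,

$$\mathbb E\min_u\max_v\,(Y_1+\psi_0)\ \ge\ \mathbb E\min_u\max_v\,(Y_2+\psi_0). \tag{4}$$

## 3 Growth of the Dual Function

For $\lambda_*\ne0$, we say that (1) has *angular growth* with constants $(\kappa,\zeta)$ if

$$q(\lambda_*)-q(\lambda)\ \ge\ \kappa\,\|\lambda\|\,\|\lambda_*\|\,\sin^2\angle(\lambda,\lambda_*) \tag{5}$$

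for all nonzero $\lambda\in K^\circ$ with $\sin\angle(\lambda,\lambda_*)\ge\zeta$. This inequality makes no reference to an active set. We prove it with $\kappa$ of order $\sigma^2s^2/n$.

We first normalize the problem. Use $W^{1/2}x$ as the variable and divide the constraints by $\sigma$. Write the data as standard Gaussian noise plus an independent Gaussian remainder, and condition on the remainder. We may thus assume in this section that $W=I$, $\sigma=1$, and $(A,c)$ has density

$$\varphi(A,c)\propto\exp\big(-\tfrac12\|A-\bar A\|_F^2-\tfrac12\|c-\bar c\|^2\big).$$

All bounds will be uniform in $\bar A$ and $\bar c$. In the lemmas we also assume

$$s^2\ge C_1\,n\log(nR) \tag{6}$$

with $C_1$ sufficiently large. Since $s\le n$, this implies $s\ge C_1\log(nR)$.

### 3.1 The Joint Density of Data and Solution

We take the solution as an integration variable in place of $c$. This device appears in smoothed analysis [17] and in Kac–Rice calculations [2].

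For a matrix $A$ and $\nu\in\mathbb R^m$, define

$$\lambda=\Pi_{K^\circ}\nu,\qquad y=-g-A^T\lambda,\qquad x=\Pi_Xy,\qquad c(A,\nu)=\nu-\lambda-Ax. \tag{7}$$

By the KKT conditions, $(x,\lambda)$ solves (1) with $c=c(A,\nu)$. Conversely, every primal-dual solution arises in this way from $\nu=\lambda+Ax+c$.

For each face $F$ of $X$, with normal cone $N_F$, the set $\operatorname{ri}F+\operatorname{ri}N_F$ is open. These sets cover $\mathbb R^n$ up to a null set. On each of them $\Pi_X$ is affine, and its derivative $J$ is the orthogonal projector onto the direction space of $F$.

Call $(A,\nu)$ *regular* if $\lambda\neq0$, no entry of $\nu$ vanishes, and $y$ lies in one of these open sets. For a regular pair, put

$$\mathcal I=\{i:\lambda_i\ne0\},\qquad Z=\det(A_{\mathcal I}JA_{\mathcal I}^T),$$

where $A_{\mathcal I}$ consists of the rows in $\mathcal I$. Otherwise put $Z=0$. At a regular pair, $\mathcal I$ is exactly the set of active rows. Hence

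$$Z>0\quad\Longrightarrow\quad s_*=\operatorname{rank}J-|\mathcal I|. \tag{8}$$

**Lemma 1.** *Almost surely, (1) has at most one optimal multiplier. With $\nu_*=\lambda_*+Ax_*+c$, every measurable $\Phi\ge0$ satisfies*

$$\mathbb E\big[\Phi(A,\nu_*);\ \text{(1) feasible},\ \lambda_*\ne0\big]=\iint\Phi(A,\nu)\,\varphi(A,c(A,\nu))\,Z\,dA\,d\nu. \tag{9}$$

*Proof.* For fixed $A$, the map $\nu\mapsto c(A,\nu)$ is continuous and has finitely many affine pieces. Singular pieces have null images, so almost every $c$ has a finite preimage. The preimage is a translate of the convex set of optimal multipliers. It therefore contains at most one point.

By Fubini's theorem, almost every pair with $\lambda\ne0$ is regular. At such a pair the derivative of the map is $I-E+AJA^TE$, where $E$ is the diagonal indicator matrix of $\mathcal I$. After a permutation this matrix is block triangular, and its determinant is $Z$. The area formula, followed by integration over $A$, gives (9). ∎

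### 3.2 From Degrees of Freedom to Width

A face of large dimension may be very small. We must therefore convert the condition $s_*\ge s$ into a statement at a prescribed scale. Fix $r>0$ and set

$$\eta=\frac r{50}\sqrt{\frac sn},\qquad\alpha=\frac{\eta\sqrt s}2=\frac{rs}{100\sqrt n}. \tag{10}$$

For a primal-dual solution $(x,\lambda)$ with $\lambda\neq0$, define

$$\begin{aligned}
D&=\{d:\ x+d\in X,\ f(x+d)\le f(x),\ \|d\|\le\alpha\},\\
H&=\{h:\ h\perp\lambda,\ \|h\|=r,\ \lambda+h\in K^\circ\},\\
\psi(h,d)&=-(\lambda+h)^T\big(A(x+d)+c\big).
\end{aligned}$$

If $H\ne\emptyset$, put

$$\Theta=\min_{h\in H}\max_{d\in D}\psi(h,d),\qquad\Psi(w)=\max_{d\in D}\min_{h\in H}\big[\psi(h,d)+2\eta\,w^Td\big]. \tag{11}$$

Let $\bar\Psi$ be the mean of $\Psi(w)$ over an independent standard Gaussian $w\in\mathbb R^n$, whose density we denote by $\gamma$. The quantity $\Theta$ measures dual growth at distance $r$. The quantity $\bar\Psi$ is a penalized Gaussian width of the primal sublevel set.

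The next lemma uses the fact that the derivative of a polyhedral projection records the dimension of a face. The same fact underlies the statistical notion of degrees of freedom [14].

**Lemma 2.** *Let $\mathcal P$ be a nonempty polyhedron. Put $x(w)=\Pi_{\mathcal P}(-g-\eta w)$ and $u(w)=(x(0)-x(w))/\eta$. Let $k(w)$ be the dimension of the smallest face containing $x(w)$. Then $\|u(w)\|^2\le w^Tu(w)$, and*

$$\Pr\big(k(w)\ge s,\ w^Tu(w)\le s/4\big)\le\exp(-0.3s).$$

*Proof.* The first claim is firm nonexpansiveness of the projection. Since $u$ is monotone, the map $w\mapsto w+u(w)$ is injective. Its Jacobian determinant is $2^{k(w)}$ almost everywhere. Thus

$$1\ge\int\gamma(w+u(w))\,2^{k(w)}\,dw=\mathbb E\Big[2^{k(w)}\exp\big(-w^Tu-\tfrac12\|u\|^2\big)\Big].$$

On the event in question, the last integrand is at least $2^s\exp(-3s/8)\ge\exp(0.3s)$. ∎

We cannot apply this lemma to (1) directly, because $g$ is not random. Instead, we move a small part of the noise from $A$ to $g$ without changing the solution.

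**Lemma 3.** *The probability that $\mathcal E(s,R)$ occurs together with $\|\lambda_*\|\ge r$, $H\ne\emptyset$ and $\bar\Psi\le\alpha^2/2$ is at most $864R^3\exp(-s/4)$.*

*Proof.* Let $\mathcal B$ be the set of pairs $(A,\nu)$ with $Z>0$ that describe this event. Fix such a pair and let $c=c(A,\nu)$. For $w\in\mathbb R^n$, define

$$A'=A-\frac{\eta\,\lambda w^T}{\|\lambda\|^2},\qquad c'=c+\frac{\eta\,\lambda\,w^Tx}{\|\lambda\|^2},\qquad g'=g+\eta w. \tag{12}$$

Then $g'+A'^T\lambda=g+A^T\lambda$ and $A'x+c'=Ax+c$. So (7), applied to $(A',\nu)$ with gradient $g'$, gives the same $\lambda$, $y$ and $x$, and the constraint vector $c'$. Denote the corresponding determinant by $Z'$.

Let $\mathcal P'=\{z\in X:A'z+c'\in K\}$. We have $x=\Pi_{\mathcal P'}(-g-\eta w)$. Put $d'=\Pi_{\mathcal P'}(-g)-x$, so that $x+d'$ minimizes the original objective $f$ on $\mathcal P'$.

*Step 1: If $w^Td'\ge\eta s/4$, then $\Psi(w)\ge\alpha^2$.*

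Choose $\vartheta\in(0,1]$ so that $d=\vartheta d'$ satisfies $\eta w^Td=\alpha^2$. By convexity, $x+d\in\mathcal P'$ and $f(x+d)\le f(x)$. Lemma 2 gives $\|d\|^2\le\vartheta^2\eta w^Td'\le\alpha^2$. Hence $d\in D$. For every $h\in H$,

$$0\ge(\lambda+h)^T\big(A'(x+d)+c'\big)=-\psi(h,d)-\eta w^Td.$$

It follows that $\Psi(w)\ge\eta w^Td=\alpha^2$.

*Step 2: The change (12) often nearly preserves the density.*

Define the linear function $\ell(w)=\lambda^T[(A-\bar A)w-(c-\bar c)w^Tx]$. Let $S=S(A,\nu)$ be the set of $w$ that satisfy

- (a) $|w^Tx|\le1$ and $\ell(w)\ge0$;
- (b) $\|w\|\le2\sqrt n$;
- (c) $w^Td'<\eta s/4$;
- (d) $Z'\ge Z/(12R)^2$.

Since $\|x\|\le R$, symmetry shows that (a) has probability at least $1/(3R)$. Condition (b) fails with probability at most $\exp(-n/2)$. The function $\Psi$ is $2\eta\alpha$-Lipschitz and has mean at most $\alpha^2/2$. By Step 1 and concentration, (c) fails with probability at most $\exp(-s/128)$.

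For (d), rotate the rows of $A_{\mathcal I}J$ so that the first is $\lambda^TAJ/\|\lambda\|$. Only this row changes under (12). The Gram determinant is proportional to the squared distance of this row from the span of the others. Projecting onto the direction that realizes the old distance gives $Z'/Z\ge(1-t\xi)^2$, where $t>0$ is fixed and $\xi$ is standard normal. For $\tau\le1/2$,

$$\Pr(|1-t\xi|\le\tau)\le\frac{2\tau}{t\sqrt{2\pi}}\exp\Big(-\frac1{8t^2}\Big)\le\tau.$$

So (d) fails with probability at most $1/(12R)$. By (6), $S$ has Gaussian measure at least $1/(6R)$.

For $w\in S$, conditions (a) and (b), together with $\|\lambda\|\ge r$, give

$$\log\frac{\varphi(A,c)}{\varphi(A',c')}=\frac{\eta^2\big(\|w\|^2+(w^Tx)^2\big)-2\eta\,\ell(w)}{2\|\lambda\|^2}\le\frac{5n\eta^2}{2r^2}\le\frac s{20}.$$

*Step 3: Integration.*

By (9) and Step 2,

$$\frac{\Pr(\mathcal B)}{6R}\le144R^2\exp(s/20)\iiint_{(A,\nu)\in\mathcal B,\ w\in S}\varphi(A',c')\,Z'\,\gamma(w)\,dA\,d\nu\,dw.$$

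For fixed $\nu$ and $w$, the map $A\mapsto A'$ is a translation, so we may integrate over $A'$ instead. On the domain of integration we have $Z'>0$. By (8), the smallest face of $\mathcal P'$ containing $x$ therefore has dimension at least $s$. Also $w^Td'<\eta s/4$.

Apply (9) for each fixed $w$, with gradient $g+\eta w$. The triple integral is then at most the probability that $\mathcal P'\neq\emptyset$ and these two conditions hold, when $(A',c')$ has density $\varphi$ and is independent of $w$. Conditioning on $(A',c')$ and using Lemma 2 bounds this probability by $\exp(-0.3s)$. ∎

### 3.3 From Width to Growth

We now compare $\bar\Psi$ with $\Theta$. Gordon's inequality is used in both directions, as in the convex Gaussian min-max theorem [18]. Our comparison requires no convexity.

**Lemma 4.** *Let $H\subset\{\|h\|=r\}$ and $D\subset\{\|d\|\le\alpha\}$ be fixed nonempty compact sets. Let*

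$$\psi(h,d)=\psi_0(h,d)+h^TGQd,$$

*where $\psi_0$ is continuous, $G$ is a standard Gaussian matrix, and $Q$ is an orthogonal projector of rank at least $n-2$. Define $\Theta$ and $\bar\Psi$ by (11). Then*

$$\Pr\big(\bar\Psi-\Theta\ge\alpha^2/4\big)\le\exp\big(-s^2/(C_2n)\big).$$

*Proof.* Let $\xi\in\mathbb R$, $a_1\in\mathbb R^n$ and $a_2\in\mathbb R^m$ be independent and standard Gaussian. Set

$$Y_1=h^TGQd+\xi r\|Qd\|,\qquad Y_2=r\,a_1^TQd+\|Qd\|\,a_2^Th.$$

The covariance of $Y_1$ at $(h,d)$ and $(h',d')$ exceeds that of $Y_2$ by

$$(r^2-h^Th')\big(\|Qd\|\|Qd'\|-d^TQd'\big).$$

This is nonnegative, and it vanishes if $h=h'$ or $d=d'$. So (4) applies with either variable as the minimizing one. With $h$ in that role, it gives

$$\mathbb E\,\Theta\ge\mathbb E\min_h\max_d\,(\psi_0+Y_2)-r\alpha.$$

Next apply (4) to the negated processes, with $d$ as the minimizing variable and $w$ fixed. Since $\mathbb E\|(I-Q)w\|\le\sqrt2$, we obtain

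$$\mathbb E\,\bar\Psi\le\mathbb E\max_d\min_h\,\big(\psi_0+Y_2+2\eta w^TQd\big)+r\alpha+3\eta\alpha.$$

The vector $ra_1+2\eta w$ has the law of $\sqrt{r^2+4\eta^2}\,a_1$, and $\sqrt{r^2+4\eta^2}-r\le2\eta^2/r$. Deleting the term in $w$ therefore changes the last expectation by at most $2\eta^2\alpha\sqrt n/r$. Since $\max\min\le\min\max$, it follows from (10) and (6) that

$$\mathbb E(\bar\Psi-\Theta)\le\frac{2\eta^2\alpha\sqrt n}r+2r\alpha+3\eta\alpha=\alpha^2\Big(\frac2{25}+\frac{200\sqrt n}s+\frac6{\sqrt s}\Big)\le\frac{\alpha^2}8.$$

As a function of $G$, the difference $\bar\Psi-\Theta$ is $2r\alpha$-Lipschitz. Concentration bounds the stated probability by $\exp(-\alpha^2/(512r^2))$. ∎

The density in (9) is weighted by $Z$. The next estimate, proved in Appendix A, shows that this weight costs only a polynomial factor.

**Lemma 5.** *Let $N$ be a matrix with $k$ rows. Suppose that the entries of one rectangular block are independent Gaussians with variance one and arbitrary means, and that all other entries are fixed. Then*

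$$\big(\mathbb E[\det(NN^T)^2]\big)^{1/2}\le3(k+1)^2\,\mathbb E\det(NN^T).$$

We state the result of this section in the original scaling.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $1\le s\le n$, $R\ge2$ and $0<\zeta\le1/2$, and put*

$$\kappa=10^{-5}\,\sigma^2s^2/n. \tag{13}$$

*The probability that $\mathcal E(s,R)$ occurs and (1) does not have angular growth with constants $(\kappa,\zeta)$ is at most*

$$C_0\,n^2R^4\log(1/\zeta)\,\exp\big(-s^2/(C_0n)\big). \tag{14}$$

*Proof.* We use the normalization above. We may assume (6), since otherwise (14) exceeds one for large $C_0$.

Fix $r$. We first use (9) to bound the probability of the event $\mathcal F$ that (1) is feasible, $\lambda_*\neq0$, $H\ne\emptyset$ and $\bar\Psi-\Theta\ge\alpha^2/4$.

In the integral, fix $\nu$ and $A^T\lambda$. This fixes $x$, $J$, $D$ and $H$. Let $P$ project onto $\lambda^\perp$, and let $Q$ project onto $\{x,Jx\}^\perp$. Fix also $PA(I-Q)$, which fixes $Ax$ and hence $c$. The remaining variable is $PAQ$. The Gaussian density factorizes over these orthogonal components. The innermost integral is therefore a fixed factor times $\mathbb E[Z1_{\mathcal F}]$, where

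$$A=B+PGQ$$

with $B$ fixed and $G$ standard Gaussian.

Since $P\lambda=0$ and $Ph=h$ for $h\in H$, Lemma 4 applies, with $-G$ in place of $G$.

Write $A_{\mathcal I}$, restricted to the range of $J$, in orthonormal bases. Begin the row basis with the direction of $\lambda_{\mathcal I}$, and begin the column basis with that of $Jx$ if $Jx\neq0$. The resulting matrix has the form required in Lemma 5. It has at most $n$ rows unless $Z$ vanishes identically. The Cauchy–Schwarz inequality gives

$$\mathbb E[Z1_{\mathcal F}]\le3(n+1)^2\exp\big(-s^2/(2C_2n)\big)\,\mathbb EZ.$$

Now integrate over the fixed variables. The total mass in (9) is at most one, so

$$\Pr(\mathcal F)\le3(n+1)^2\exp\big(-s^2/(2C_2n)\big).$$

Combine this with Lemma 3, and take a union bound over the $O(\log(R/\zeta))$ powers of two $r\in[\zeta/(2R),R]$. Outside an event of probability at most (14), the event $\mathcal E(s,R)$ implies

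$$\Theta\ge\alpha^2/4\ge2\kappa r^2 \tag{15}$$

for every such $r\le\|\lambda_*\|$ with $H\neq\emptyset$.

It remains to deduce (5). Define the sublinear function

$$\mathcal H(\lambda)=\max\{-\lambda^T(Ax+c):\ x\in X,\ f(x)\le f(x_*)\}.$$

Then $q(\lambda_*)-q(\lambda)\ge\mathcal H(\lambda)$ and $\mathcal H(\lambda_*)=0$. By (15), $\mathcal H(\lambda_*+h)\ge2\kappa r^2$ for $h\in H$.

Let $\lambda=t\lambda_*+u\in K^\circ$, with $u\perp\lambda_*$ and $\omega=\|u\|/\|\lambda\|\ge\zeta$. Choose a power of two $r$ with $\omega\|\lambda_*\|/2<r\le\omega\|\lambda_*\|$, and put $\beta=r/\|u\|$. Then $\beta\le\|\lambda_*\|/\|\lambda\|$, so $\beta t\le1$. Hence

$$\lambda_*+\beta u=\beta\lambda+(1-\beta t)\lambda_*\in K^\circ,$$

which shows that $\beta u\in H$. Sublinearity gives $2\kappa r^2\le\beta\mathcal H(\lambda)$. Therefore

$$\mathcal H(\lambda)\ge2\kappa r\|u\|\ge\kappa\,\omega^2\|\lambda\|\|\lambda_*\|.\qquad∎$$

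## 4 A Penalty Method Preconditioned by Hot Starts

We return to general $W$. Until Theorem 3 the argument is deterministic.

**Assumption 2.** *We have $\frac12W\preceq\widetilde W\preceq2W$ and $\|(A-\widetilde A)W^{-1/2}\|\le\delta$.*

Any other fixed factor in place of 2 changes only the constants below.

Inequality (5) controls the direction of the multiplier but not its length. We therefore keep a fixed penalty on the constraints and increase it in one direction only, that of the current multiplier estimate. This is a soft form of a surrogate constraint [11].

Write $z=(x,p)$ and $v(z)=Ax+c-p$. Fix $0<b\le\delta^2$. Given a unit vector $\theta_j$, stage $j$ works on the problem

$$\min_{z\in X\times K}\ F_j(z):=f(x)+\tfrac12\|v(z)\|_{\Omega_j}^2,\qquad\Omega_j=b^{-1}\big(I+(4^j-1)\theta_j\theta_j^T\big). \tag{16}$$

Let $z_j^*=(x_j^*,p_j^*)$ be its solution. The Hessian of $F_j$ and its reference counterpart define the norms

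$$\begin{aligned}
\|z\|_j^2&=\|x\|_W^2+\|Ax-p\|_{\Omega_j}^2,\\
|z|_j^2&=\|x\|_{\widetilde W}^2+\delta^{-2}\|\widetilde Ax-p\|^2+(a_j^Tz)^2,
\end{aligned}$$

where $a_j=\delta^{-1}\sqrt{4^j-1}\,(A^T\theta_j,-\theta_j)$. The vectors $Ax-p$ and $\widetilde Ax-p$ differ in norm by at most $\delta\|x\|_W$. It follows that

$$\tfrac14|z|_j^2\le\|z\|_j^2\le L|z|_j^2,\qquad L=6\delta^2/b. \tag{17}$$

We apply the accelerated projected gradient method FISTA [3] to (16), in the inner product of $|\cdot|_j$. A step from an extrapolated point $\bar z$ minimizes $\nabla F_j(\bar z)^Tz+\frac L2|z-\bar z|_j^2$ over $X\times K$. This is one hot start of (2) with $a=a_j$, and forming its linear term takes $O(1)$ products.

By [3, Theorem 4.4], $N$ steps from $z$ produce a point $z^+$ with

$$F_j(z^+)-F_j(z_j^*)\le\frac{2L\,|z-z_j^*|_j^2}{(N+1)^2}.$$

The left side is at least $\frac12\|z^+-z_j^*\|_j^2$. Call a run of $N=\lceil20\delta/\sqrt b\rceil$ steps a *sweep*. By (17), a sweep achieves

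$$\|z^+-z_j^*\|_j\le\tfrac12\|z-z_j^*\|_j. \tag{18}$$

**Algorithm 1.** Penalty method with one increasing weight

1. Given: $x_{\rm init}\in X$, $0<b\le\delta^2$, and an integer $T\ge1$. Choose any unit vector $\theta_0$.
2. Perform $2T$ sweeps for $j=0$, starting from $(x_{\rm init},\Pi_K(Ax_{\rm init}+c))$. Call the result $z_0$. Let $\epsilon$ be the $\|\cdot\|_0$-norm of the change in the last sweep.
3. If $\|v(z_0)\|_{\Omega_0}\le21\epsilon$, return the $x$-part of $z_0$.
4. For $j=1,\dots,T$:
   - Normalize $\Omega_{j-1}v(z_{j-1})$ to obtain $\theta_j$, and overwrite row (2c) with $a_j$.
   - Perform 11 sweeps from $z_{j-1}$, and call the result $z_j$.
5. Return the $x$-part of $z_T$.

If the vector to be normalized vanishes, $\theta_j$ is chosen arbitrarily. This does not occur under the hypotheses below. We measure accuracy by

$$\operatorname{err}(x)=\|x-x_*\|_W+b^{-1/2}\operatorname{dist}(Ax+c,K).$$

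Put $v_j=v(z_j^*)$, $\lambda_j=\Omega_jv_j$, and $\rho_j=\|v_j\|_{\Omega_j}=\|\lambda_j\|_{\Omega_j^{-1}}$. Let $x(\lambda)$ denote the minimizer in the definition of $q(\lambda)$. The optimality conditions of (16) give $\lambda_j\in K^\circ$, $\lambda_j^Tp_j^*=0$ and $x_j^*=x(\lambda_j)$. Thus $q(\lambda_j)=f(x_j^*)+\rho_j^2$. Evaluating the Lagrangian for any $\lambda\in K^\circ$ at $x_j^*$, and using strong convexity, we obtain

$$q(\lambda)-q(\lambda_j)+\tfrac12\|x_j^*-x(\lambda)\|_W^2+\rho_j^2\ \le\ \lambda^Tv_j\ \le\ \rho_j\|\lambda\|_{\Omega_j^{-1}}. \tag{19}$$

**Lemma 6.** *Suppose that Assumption 2 holds and that (1) has angular growth with $\kappa\ge200b$ and $\zeta\le2^{-j-3}$. If*

$$\sin\angle(\theta_j,\lambda_*)\le2^{-j},\qquad\rho_j>0,\qquad\|z_j-z_j^*\|_j\le\rho_j/20, \tag{20}$$

*then the $x$-part of $z_j$ satisfies $\operatorname{err}(x_j)\le3\cdot2^{-j}\sqrt b\,\|\lambda_*\|$. Moreover, the next stage of Algorithm 1 yields (20) for $j+1$.*

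*Proof.* We have $\Omega_j^{-1}=b(I-\theta_j\theta_j^T+4^{-j}\theta_j\theta_j^T)$. The angle condition gives $\|\lambda_*\|_{\Omega_j^{-1}}\le\sqrt{2b}\,2^{-j}\|\lambda_*\|$. Inequality (19) with $\lambda=\lambda_*$ then yields

$$\rho_j\le\sqrt{2b}\,2^{-j}\|\lambda_*\|,\qquad\|x_j^*-x_*\|_W\le\sqrt b\,2^{-j}\|\lambda_*\|. \tag{21}$$

With the last condition in (20), this proves the error bound.

Let $\theta_*=\lambda_*/\|\lambda_*\|$ and $P_*=I-\theta_*\theta_*^T$. Define $n_j(u)^2=\|P_*u\|^2+4^{-j}(\theta_*^Tu)^2$. The angle condition gives

$$\|P_*u\|\le\|(I-\theta_j\theta_j^T)u\|+2^{-j}|\theta_j^Tu|,$$

and the same holds with $\theta_j$ and $\theta_*$ exchanged. Both $n_j(u)^2$ and $b^{-1}\|u\|^2_{\Omega_j^{-1}}$ are at least $4^{-j}\|u\|^2$. Hence

$$\tfrac13n_j(u)^2\le b^{-1}\|u\|_{\Omega_j^{-1}}^2\le3n_j(u)^2. \tag{22}$$

*The exact multiplier.* Write $\sin\angle(\lambda_j,\lambda_*)=t2^{-j}$. If $t\ge1/8$, then (5), (19) and (22) imply

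$$\kappa t^2\le\sqrt6\,b\sqrt{t^2+1}<160\,b\,t^2.$$

This contradicts $\kappa\ge200b$, so $t<1/8$.

*The computed multiplier.* The vector $\hat\lambda=\Omega_jv(z_j)$ satisfies $\|\hat\lambda-\lambda_j\|_{\Omega_j^{-1}}\le\rho_j/20$. By (22),

$$n_j(\hat\lambda-\lambda_j)\le\tfrac3{20}n_j(\lambda_j)\le0.16\cdot2^{-j}\|\lambda_j\|.$$

Therefore $\|\hat\lambda\|\ge0.84\|\lambda_j\|$ and $\|P_*\hat\lambda\|\le0.29\cdot2^{-j}\|\lambda_j\|$. This proves the angle condition for $j+1$.

*The starting point of the next stage.* Now (22) holds for both $j$ and $j+1$. The norms of the two stages thus differ by a factor of at most 6. Add (19) for stage $j$ with $\lambda=\lambda_{j+1}$ to (19) for stage $j+1$ with $\lambda=\lambda_j$. The result is

$$\|x_{j+1}^*-x_j^*\|_W^2+\rho_j^2+\rho_{j+1}^2\le12\rho_j\rho_{j+1}.$$

So $0<\rho_j\le12\rho_{j+1}$ and $\|x_{j+1}^*-x_j^*\|_W\le12\rho_{j+1}$. Consequently,

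$$\|z_j-z_{j+1}^*\|_{j+1}\le\tfrac6{20}\rho_j+\|x_{j+1}^*-x_j^*\|_W+6\rho_j+\rho_{j+1}\le89\rho_{j+1}.$$

By (18), eleven sweeps reduce this below $\rho_{j+1}/20$. ∎

**Theorem 2.** *Suppose that Assumption 2 holds and that (1) has angular growth with $\kappa\ge200b$ and $\zeta\le2^{-T-3}$. For every $x_{\rm init}\in X$, Algorithm 1 returns a point $x\in X$ with*

$$\operatorname{err}(x)\le120\cdot2^{-T}\Delta,\qquad\Delta=\operatorname{err}(x_{\rm init})+\sqrt b\,\|\lambda_*\|. \tag{23}$$

*It uses at most $13T\lceil20\delta/\sqrt b\rceil$ hot starts, a proportional number of products, and at most $T$ replacements of row (2c).*

*Proof.* The operation counts follow from the description of the algorithm.

For $j=0$ the angle condition is automatic, so (21) holds. The initial point is therefore within $3\Delta$ of $z_0^*$ in the norm $\|\cdot\|_0$. By (18),

$$\|z_0-z_0^*\|_0\le\epsilon\le9\cdot4^{-T}\Delta.$$

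If the algorithm does not stop in Step 3, then $\rho_0>20\epsilon$. So (20) holds for $j=0$, and Lemma 6 gives (23) by induction.

If it stops in Step 3, then $\rho_0\le22\epsilon$. Inequality (19) gives $\|x_0^*-x_*\|_W^2\le44\epsilon\Delta$. Hence

$$\operatorname{err}(x_0)\le22\epsilon+\sqrt{44\epsilon\Delta}\le120\cdot2^{-T}\Delta.\qquad∎$$

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** *Suppose that Assumption 1 holds with*

$$\mathbb EA=\widetilde A,\qquad\sigma^2W\preceq\Sigma\preceq\chi^2\sigma^2W,\qquad\tfrac12W\preceq\widetilde W\preceq2W.$$

*Let $1\le s\le n$, $R\ge2$ and $T\ge1$. Run Algorithm 1 with $\delta=2\chi\sigma(\sqrt m+\sqrt n)$ and $b=\kappa/200$, where $\kappa$ is given by (13).*

*i) The algorithm replaces row (2c) at most $T$ times. The number of hot starts and products is*

$$O\Big(\chi\,\frac{\sqrt{n(n+m)}}s\,T\Big).$$

*ii) The probability that $\mathcal E(s,R)$ occurs and (23) fails for some starting point is at most*

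$$C_3\,n^2R^4\,T\exp\big(-s^2/(C_3n)\big).$$

*Proof.* Part *i)* follows by inserting $\delta$ and $b$ into the operation count.

For *ii)*, the norm of $(A-\widetilde A)W^{-1/2}$ is at most $\chi\sigma$ times that of a standard Gaussian matrix. Assumption 2 therefore fails with probability at most $\exp(-n/2)$. Apply Theorem 1 with $\zeta=2^{-T-3}$, and then Theorem 2. ∎

For independent entrywise noise, $\chi^2$ is the condition number of $W$. The value of $\delta$ does not depend on $s$, so one reference factorization serves for all choices of $s$.

Theorems 1 and 2 also apply when no useful reference is available. Let $W=\widetilde W=I$, let $X$ be a box, and take $\widetilde A=0$, $\delta\ge\|A\|$ and $b=\min\{\kappa/200,\delta^2\}$. Each step then minimizes a diagonal-plus-rank-one quadratic over a box. This gives a first-order method with $O(1+\delta\sqrt n/(\sigma s))$ products per halving, with the same probability guarantee.

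## 5 A Lower Bound

We now consider arbitrary randomized algorithms with unlimited computation. They know all data except $A$, which they access through adaptively chosen products with $A$ and $A^T$. Hot starts are free in this model.

The proof uses the hidden random matrix technique of Braverman, Hazan, Simchowitz and Woodworth [5]. Worst-case lower bounds in terms of the condition number are given in [7]. Here we need a bound for the Gaussian distribution itself.

**Theorem 4.** *Let $m\ge20$ and $n=m+s$ with $s\ge0$. Take $W=I$, $X=\mathbb R^n$, $K=\{0\}$, $\widetilde A=0$ and any $c\neq0$. Let $A$ have independent $\mathcal N(0,\sigma^2)$ entries, so that $s_*=s$ almost surely. If an algorithm uses $t\le m/4$ products and returns $x$, then with probability at least $4/5$,*

$$\|x-x_*\|\ \ge\ \frac{\|c\|}{10\,\sigma\sqrt n}\exp\Big(-\frac{(s+5)\,t}m\Big).$$

*Proof.* Scale to $\sigma=1$ and condition on the random choices of the algorithm.

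We use the following bound for a standard Gaussian $\xi\in\mathbb R^d$ with $d>4$:

$$\mathbb E\|y+\tau\xi\|^{-2}\le\big(\|y\|^2+(d-4)\tau^2\big)^{-1}. \tag{24}$$

The case $\tau=0$ is trivial, so by scaling take $\tau=1$. The left side equals $\mathbb E(d-2+2M)^{-1}$, where $M$ is Poisson with mean $\|y\|^2/2$. The identity $\|y\|^2\,\mathbb E\phi(M)=\mathbb E[2M\phi(M-1)]$ shows that its product with $\|y\|^2+d-4$ is

$$\mathbb E\Big[\frac{d-4}{d-2+2M}+\frac{2M}{d-4+2M}\Big]\le1.$$

We reveal one extra product after each query. After $k$ queries, the revealed data will determine subspaces $U_k\subseteq\mathbb R^m$ and $V_k\subseteq\mathbb R^n$ of codimension $k$, and a vector $c_k\in U_k$, with these properties:

- The matrix $A$ is known except for $A_k=\Pi_{U_k}A\Pi_{V_k}$, which is conditionally standard Gaussian as a map from $V_k$ to $U_k$.
- The solution satisfies $A_kx_*+c_k=0$.

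Initially $c_0=c$. The next query reduces to a product of $A_k$ or $A_k^T$ with a unit vector. In both cases we define unit vectors $u\in U_k$ and $v\in V_k$, and set $U_{k+1}=U_k\cap u^\perp$ and $V_{k+1}=V_k\cap v^\perp$.

*The query is $A_kv$.* Let $u=A_kv/\|A_kv\|$ and reveal $A_k^Tu$. We may take $c_{k+1}=\Pi_{U_{k+1}}c_k$. Since $u$ is uniform on the unit sphere of $U_k$, the conditional mean of $\|c_k\|^2/\|c_{k+1}\|^2$ is $(m-k-2)/(m-k-3)$.

*The query is $a=A_k^Tu$.* Let $v=a/\|a\|$ and reveal $A_kv$. The vector $\xi=\Pi_{U_{k+1}}A_kv$ is standard Gaussian in $U_{k+1}$ and independent of $a$. Eliminating $v^Tx_*$ gives

$$c_{k+1}=\Pi_{U_{k+1}}c_k-\frac{u^Tc_k}{\|a\|}\,\xi.$$

Put $\beta=(u^Tc_k)^2/\|c_k\|^2$. By (24) and convexity of the reciprocal, the conditional mean of $\|c_k\|^2/\|c_{k+1}\|^2$ is at most

$$1-\beta+\beta\,\frac{\mathbb E\|a\|^2}{m-k-5}\le\frac{n-k}{m-k-5}.$$

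In both cases the factor is at most $1+2(s+5)/m$. The output $x$ is determined by the revealed data, so (24) gives

$$\mathbb E\|A_tx+c_t\|^{-2}\le\mathbb E\|c_t\|^{-2}\le\exp\big(2(s+5)t/m\big)\|c\|^{-2}.$$

By Markov's inequality, $\|A_tx+c_t\|\ge\exp(-(s+5)t/m)\|c\|/\sqrt{10}$ with probability at least $0.9$. Finally, $A_tx+c_t=A_t(x-x_*)$, and $\|A_t\|\le3\sqrt n$ except with probability $\exp(-n/2)$. ∎

If $c$ is drawn independently from a Gaussian distribution, these instances satisfy the assumptions of Theorem 3 with $\chi=1$. For $1\le s\le n/2$, every method then needs $\Omega(n/s)$ products per halving, until it has spent $m/4$ of them. Theorems 3 and 4 have different prefactors, and it is the rate that matches.

The number of degrees of freedom does not help without the randomness in Assumption 1. To see this, append zero columns to a square Gaussian matrix. This makes $s_*$ large, but Theorem 4 with $s=0$ still applies to the original variables.

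## 6 Conclusions

For Gaussian perturbations, and within the range covered by Theorem 3, the cost of reusing a reference QP is governed by the degrees of freedom at the new solution. For $m=O(n)$, $s\le n/2$ and bounded $\chi$, the optimal cost per halving is of order $n/s$. The lower bound already holds without inequality constraints. On this class, finding the active set therefore affects the optimal rate by at most a constant factor.

The results have several limits. They concern Algorithm 1 and the elastic reference (2), not the original iteration of [12]. The constants were not optimized, and no numerical experiments were performed. The probability bound gives no information for $s$ below order $\sqrt{n\log n}$. Finally, the perturbation must affect all entries of the perturbed rows. Extending the growth inequality to the block-sparse perturbations of multiple shooting remains open.

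## A Proof of Lemma 5

By the Cauchy–Binet formula, $\det(NN^T)$ is a sum of squared minors. By the triangle inequality in $L^2$, it suffices to treat square $N$.

Suppose that $N$ has a fixed row. If the row is zero, the claim is trivial. If it has a nonzero entry in a fixed column, use that column to eliminate its other entries. This changes only means and fixed entries. Otherwise, rotate the random columns so that the row has a single nonzero entry. In both cases, expansion along the row writes $\det N$ as a constant times the determinant of a smaller matrix of the same type. Fixed columns are removed in the same way. We may thus assume that $N=\bar N+G$, where $G$ is a standard Gaussian $k\times k$ matrix and $k\ge1$.

For a fixed matrix $B$ and $v>0$, let $u(B,v)=\mathbb E[\det(B+\sqrt vG)^2]$. To evaluate it, we may take $B$ diagonal by orthogonal invariance. Expand the determinant in the principal minors of $G$. These are uncorrelated, and a minor of order $j$ has second moment $j!$. Let $E_j$ be the $j$-th elementary symmetric polynomial in the squared singular values of $B$. Then

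$$u(B,v)=\sum_{j=0}^kj!\,v^jE_{k-j}=\int_0^\infty\exp(-t)\det M_t\,dt,\qquad M_t=BB^T+vtI. \tag{25}$$

Identities of this type are known in random matrix theory; see [9].

We have

$$\nabla_B\det M_t=2(\det M_t)M_t^{-1}B,\qquad\|M_t^{-1}B\|_F^2\le\operatorname{tr}M_t^{-1},\qquad\frac d{dt}\det M_t=v(\det M_t)\operatorname{tr}M_t^{-1}.$$

The Cauchy–Schwarz inequality and an integration by parts give

$$\|\nabla_Bu\|_F^2\le\frac{4u}v\int_0^\infty\exp(-t)\,\frac d{dt}\det M_t\,dt\le\frac{4u^2}v.$$

Let $v_0=1+1/k$, and define $F(t)=\mathbb E[u(\bar N+\sqrt tG,\,v_0-t)^2]$ for $0\le t\le1$. The polynomial $u$ satisfies the heat equation $\partial_vu=\frac12\Delta_Bu$. Hence

$$F'(t)=\mathbb E\|\nabla_Bu\|_F^2\le\frac{4F(t)}{v_0-t},$$

and so $F(1)\le(k+1)^4F(0)$.

By (25), $u$ is nondecreasing in $v$, which gives $F(1)\ge\mathbb E[(\det N)^4]$. The same formula shows that

$$F(0)^{1/2}=u(\bar N,v_0)\le(1+1/k)^k\,u(\bar N,1)\le3\,\mathbb E[(\det N)^2].$$

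Together these inequalities prove the lemma. ∎
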